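# On a Short Proof of Relaxed Q-decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical identification of causal effects rests on a formula that extracts one c-factor from a larger one. Hwang, Choe, Kwon and Lee (2024) showed how much of this formula survives when the distribution has zeros: it holds if its last denominator is positive, and the c-factor vanishes if any one of its ratios is a well-defined zero. Their proof calls on the decomposition lemma of Tian and Pearl and treats zeros by a separate graphical argument. We obtain both statements from a single telescoping product, starting from the definition of a c-factor. The classical lemma is not assumed and follows as a special case. We also deduce the soundness of their algorithm IDENTIFY+.

## 1. Introduction

Observational data describe a system left to itself, whereas decisions require knowing how it responds to intervention. Causal effect identification connects the two by writing an interventional probability $P_{\mathbf x}(\mathbf y)$ in terms of the observed distribution $P(\mathbf V)$. The resulting formulas contain divisions, so it is customary to assume $P(\mathbf V)>0$. This assumption cannot simply be dropped from the theory (Kivva et al., 2022).

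In the algorithm of Tian & Pearl (2003), every division comes from one step, *generalized Q-decomposition*, which expresses the c-factor of a c-component as a product of ratios. Hwang et al. (2024, Thm. 5.1) extended this step to distributions with zeros. That extension is the main theorem of their paper and the basis of their algorithm IDENTIFY+.

The positive case has several proofs. Tian & Pearl (2002; 2003) argue by induction on the number of variables. Evans & Richardson (2019, Prop. 3.6) give a compact induction for kernels, phrased through versions of conditional distributions, and theirs is the argument closest to ours. Huang & Valtorta (2006) and Kivva et al. (2026) derive the decomposition by steps of do-calculus. Rabel & Runge (2026) separate the kernels of one c-component from the rest in a more general framework, leaving questions of support aside. To admit zeros, Hwang et al. take the positive case as given and add a second argument. This paper shows that one direct computation replaces both.

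### 1.1. Motivating example

**The front-door graph** Let $X\to Z\to Y$ and $X\leftrightarrow Y$, and fix values $x,z,y$. Let $E_X,E_Z,E_Y$ be the events that the respective mechanisms return these values when given these values as inputs. Put $a=P(E_X)$, $b=P(E_Z)$ and $c=P(E_X\cap E_Y)$. The c-factor of $\{X,Y\}$ is $c$. Since $E_Z$ is independent of the pair $(E_X,E_Y)$,

$$P(x)=a,\qquad P(x,z)=ab,\qquad P(x,z,y)=cb.$$

If $P(x,z)>0$, then $P(x)\,P(y\mid x,z)=a\cdot\frac{cb}{ab}=c$. If $P(x)=0$, the conditional probability is undefined, but $c\le a=0$ gives the answer anyway. The general proof consists of the same two observations.

### 1.2. Contributions

(i) We prove the theorem of Hwang et al. at full strength from one identity, without using any earlier decomposition result. (ii) We derive the soundness of IDENTIFY+ (their Thm. 6.1) without assuming that of the original algorithm. (iii) We note, in answer to a question of theirs, that the conditions of the theorem are not necessary for identification. The theorems in (i) and (ii) are theirs, and the simplification we claim is (i).

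### 1.3. Organization

Sec. 2 fixes notation, Sec. 3 presents the main theorem, and Sec. 4 treats the algorithm. Sec. 5 compares the proof with earlier ones and takes up (iii). The proofs are collected in the appendices. The whole argument for the main theorem is Appendix A together with the first proof of Appendix B.

## 2. Preliminaries

Capital letters stand for variables, lowercase letters for their values, and boldface for sets. As in Hwang et al. (2024), the observed variables are discrete.

**Causal framework** A structural causal model (Pearl, 2009) generates finitely many observed variables $\mathbf V$ through acyclic equations $V_i\leftarrow f_i(\mathbf{Pa}_i,\mathbf U_i)$. Each $\mathbf U_i$ is a subset of a family $\mathbf U$ of mutually independent exogenous variables. The graph $\mathcal G$ has an edge $V_j\to V_i$ when $V_j\in\mathbf{Pa}_i$, and an edge $V_i\leftrightarrow V_j$ when $\mathbf U_i\cap\mathbf U_j\ne\emptyset$. Replacing the equations of $\mathbf X$ by constants $\mathbf x$ yields the distribution $P_{\mathbf x}$.

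We write $\mathcal G[\mathbf H]$ for the subgraph induced by $\mathbf H\subseteq\mathbf V$. Its *c-components* are its connected components under bidirected edges, and they form the set $\mathrm{cc}(\mathcal G[\mathbf H])$. A subset of $\mathbf H$ is *ancestral* in $\mathcal G[\mathbf H]$ if it contains all parents in $\mathbf H$ of its members.

**C-factors** The following is the standard definition (Hwang et al., 2024, Eq. (10)), with the expectation of a product of indicators written as a probability. The same reading underlies the counterfactual factors of Correa et al. (2021).

**Definition 2.1** (C-factor)**.** Fix an assignment $\mathbf v$ to $\mathbf V$. Let $E_i$ be the event $\{f_i(\mathbf{pa}_i,\mathbf U_i)=v_i\}$, where $v_i$ and $\mathbf{pa}_i$ are constants read from $\mathbf v$. For $\mathbf W\subseteq\mathbf V$,

$$Q[\mathbf W]=P\Big(\bigcap_{V_i\in\mathbf W}E_i\Big).$$

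In particular, $Q[\emptyset]=1$. ■

All hypotheses and conclusions about c-factors refer to the one assignment $\mathbf v$, except that a summation varies the coordinates it names.

## 3. Q-decomposition by Telescoping

Three familiar properties can be read off Def. 2.1.

**Lemma 3.1.** *For subsets $\mathbf A,\mathbf B$ of $\mathbf V$:*

*(a) If $\mathbf A\subseteq\mathbf B$, then $0\le Q[\mathbf B]\le Q[\mathbf A]$.*

*(b) If $\mathbf A$ and $\mathbf B$ are disjoint and no bidirected edge joins them, then $Q[\mathbf A\cup\mathbf B]=Q[\mathbf A]\,Q[\mathbf B]$.*

*(c) If $\mathbf A$ is ancestral in $\mathcal G[\mathbf B]$, then $Q[\mathbf A]=\sum_{\mathbf b\setminus\mathbf a}Q[\mathbf B]$.* ■

Fix $\mathbf H\subseteq\mathbf V$ and a topological order $V^{(1)}\prec\dots\prec V^{(n)}$ of $\mathcal G[\mathbf H]$. For $0\le i\le n$, let

$$\mathbf H^{\preceq i}=\{V^{(1)},\dots,V^{(i)}\},\qquad Q_i=Q[\mathbf H^{\preceq i}].$$

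Prefixes are ancestral, so by (c) each $Q_i$ is the marginal of $Q[\mathbf H]$ obtained by summing out the later variables. The task is to recover the c-factor of a c-component from these marginals.

**Definition 3.1** (Anchors (Hwang et al., 2024))**.** Pairs $\{(l_d,r_d)\}_{d=1}^T$ with $1\le l_1\le r_1<l_2\le\dots<l_T\le r_T\le n$ are *anchors* for $\mathbf C\subseteq\mathbf H$ if $\mathbf C$ is the union of the *segments* $\{V^{(l_d)},\dots,V^{(r_d)}\}$. The segments need not be maximal. ■

**Theorem 3.1** (Hwang et al., 2024, Thm. 5.1)**.** *Let $\mathbf C\in\mathrm{cc}(\mathcal G[\mathbf H])$ have anchors $\{(l_d,r_d)\}_{d=1}^T$.*

*(i) If $Q_{l_T-1}>0$, then $Q[\mathbf C]=\prod_{d=1}^T Q_{r_d}/Q_{l_d-1}$.*

*(ii) If some $m$ satisfies $Q_{l_m-1}>0$ and $Q_{r_m}=0$, then $Q[\mathbf C]=0$.* ■

The idea is that *the product of the first $m$ ratios is the c-factor of the first $m$ segments*. Passing through a segment adds only variables of $\mathbf C$, so the variables outside $\mathbf C$ contribute the same factor to the numerator and denominator of each ratio.

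**Example 3.1.** Take the seven-variable example of Hwang et al., whose c-components are $\mathbf C=\{V_1,V_2,V_4,V_6,V_7\}$ and $\{V_3,V_5\}$. Listing sets by their indices, Lem. 3.1(b) gives

$$\frac{Q_2}{Q_0}\cdot\frac{Q_4}{Q_3}\cdot\frac{Q_7}{Q_5}
=\frac{Q[12]}{1}\cdot\frac{Q[124]\,Q[3]}{Q[12]\,Q[3]}\cdot\frac{Q[12467]\,Q[35]}{Q[124]\,Q[35]}.$$

As far as they are defined, the partial products are $Q[12]\ge Q[124]\ge Q[\mathbf C]$. Reaching the last one gives (i), and reaching a zero gives (ii). ■

With one-element segments and $Q[\mathbf H]>0$, part (i) is the formula of Tian & Pearl (2003, Lemma 4).

## 4. Algorithmic Soundness

To pass from c-factors to causal effects, we need two more standard identities, neither of which requires positivity. For disjoint $\mathbf X$ and $\mathbf Y$, let $\mathbf Y^+$ consist of $\mathbf Y$ and its ancestors once the directed edges leaving $\mathbf X$ are deleted.

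**Proposition 4.1.** *If $\mathbf A$ is ancestral in $\mathcal G$, then $Q[\mathbf A]=P(\mathbf a)$. For every $\mathbf v$ extending $\mathbf x$ and $\mathbf y$,*

$$P_{\mathbf x}(\mathbf y)=\sum_{\mathbf y^+\setminus\mathbf y}\ \prod_{\mathbf C\in\mathrm{cc}(\mathcal G[\mathbf Y^+])}Q[\mathbf C].\tag{1}$$

■

**The formula** IDENTIFY+ starts from (1). To reach each $\mathbf C$, it begins with the ancestors of $\mathbf Y$ and alternately restricts to the c-component containing $\mathbf C$ and to the ancestors of $\mathbf C$. It fails if this process stalls at a set larger than $\mathbf C$. Any formula it returns therefore arises from (1) by finitely many substitutions of three kinds:

- **(S1)** $Q[\mathbf A]\mapsto P(\mathbf a)$, for $\mathbf A$ ancestral in $\mathcal G$ (including $Q[\emptyset]\mapsto1$);
- **(S2)** $Q[\mathbf A]\mapsto\sum_{\mathbf b\setminus\mathbf a}Q[\mathbf B]$, for $\mathbf A$ ancestral in $\mathcal G[\mathbf B]$;
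- **(S3)** $Q[\mathbf C]\mapsto\prod_d Q_{r_d}/Q_{l_d-1}$, for a c-component $\mathbf C$ of some $\mathcal G[\mathbf H]$.

Formulas are evaluated by the convention of Hwang et al. A sum is defined when all its terms are. A fraction is defined when both parts are and the denominator is positive. A product is defined when all its factors are, and it is also defined, with value zero, when any factor evaluates to zero.

**The positivity condition** The algorithm starts from the constraint "formula $\ge0$" and rewrites it by the following table (their Prop. 6.1) until only constraints on observed probabilities remain.

| $g$ | $g\ge0$ becomes | $g>0$ becomes | $g=0$ becomes |
|---|---|---|---|
| $\sum_i g_i$ | all $g_i\ge0$ | all $g_i\ge0$ and some $g_i>0$ | all $g_i=0$ |
| $\prod_i g_i$ | all $g_i\ge0$ or some $g_i=0$ | all $g_i>0$ | some $g_i=0$ |
| $g_1/g_2$ | $g_1\ge0$ and $g_2>0$ | $g_1>0$ and $g_2>0$ | $g_1=0$ and $g_2>0$ |

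Free variables outside $\mathbf X\cup\mathbf Y$ are quantified existentially, and the formula is evaluated at a witness.

**Theorem 4.1** (Hwang et al., 2024, Thm. 6.1)**.** *Suppose IDENTIFY+ returns a formula and a condition. At any $\mathbf v$ that extends $\mathbf x,\mathbf y$ and witnesses the condition, the formula is defined and equals $P_{\mathbf x}(\mathbf y)$.* ■

## 5. Discussion

### 5.1. Comparison with Earlier Proofs

Lem. 3.1 is not new. Hwang et al. use the same facts, as their Prop. B.1, their Lem. 5.1 and the marginalization identity in their Lem. 5.2. Beyond these facts, their proof of Thm. 3.1 has five steps:

1. It splits (i) according to whether $Q_{r_T}$ vanishes.
2. In the positive case, it applies the Tian–Pearl formula to a prefix graph. That formula has its own inductive proof.
3. It merges the resulting one-variable ratios into segments.
4. For (ii), it locates the first index $t$ with $Q_t=0$.
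5. It compares the c-components of $\mathcal G[\mathbf H^{\preceq t-1}]$ and $\mathcal G[\mathbf H^{\preceq t}]$ to find a vanishing c-factor inside $\mathbf C$.

Identity (2) in Appendix B replaces all five.

Evans & Richardson (2019) strengthen their claim to unions of c-components, sum out the last variable, apply the induction hypothesis to all the factors, and cancel those that did not change. That cancellation is the one we use, and we do not claim it as ours. The saving comes from splitting each prefix into just two pieces and stopping the product at an arbitrary segment. Both pieces are c-factors by definition, so no induction over graphs is needed. Only factors of positive denominators are cancelled, so versions of conditional distributions never arise and zeros need no separate argument.

The proof of (2) uses neither the connectedness of $\mathbf C$ nor the fact that $\prec$ is topological. It applies to any union of c-components and any order. A topological order serves only to make the $Q_i$ marginals of $Q[\mathbf H]$.

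### 5.2. The Question of Necessity

Hwang et al. ask whether a quantity must be non-identifiable when their theorem applies under no topological order. Def. 2.1 shows that it need not be, using the model of their Example 5.2 at a different assignment.

**Example 5.1.** For independent fair bits $U_1,U_2,U_3$, let

$$W\leftarrow U_1,\quad Z\leftarrow\neg U_1\wedge U_2,\quad X\leftarrow\neg W\wedge U_3,\quad Y\leftarrow\neg Z\wedge U_3.$$

Take $\mathbf H=\mathbf V$, $\mathbf C=\{X,Y\}$, $w=z=1$ and $x=y=0$. In every model with this graph and observed distribution, Lem. 3.1(b) and Prop. 4.1 give $P(E_X)=P(x\mid w)=1$ and $P(E_Y)=P(y\mid z)=1$. Hence $Q[\mathbf C]=P(E_X\cap E_Y)=1$ is identified, and (ii) cannot apply. Every topological order ends in $X$ or $Y$, so $W$ and $Z$ both precede the last segment. Then $Q_{l_T-1}\le P(w,z)=0$, and (i) does not apply either. ■

## 6. Conclusion

Both parts of relaxed Q-decomposition follow from one fact: the partial products of the decomposition formula are c-factors of growing subsets of the c-component. This gives a proof of a few lines that also covers the classical positive case. We have not characterized exactly which c-factors are identifiable from a distribution with zeros.

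## Impact Statement

This work simplifies the proof of an existing result, and we foresee no societal effects specific to it.

## A. Basic Properties of C-factors

**Lemma 3.1.** *For subsets $\mathbf A,\mathbf B$ of $\mathbf V$:*

*(a) If $\mathbf A\subseteq\mathbf B$, then $0\le Q[\mathbf B]\le Q[\mathbf A]$.*

*(b) If $\mathbf A$ and $\mathbf B$ are disjoint and no bidirected edge joins them, then $Q[\mathbf A\cup\mathbf B]=Q[\mathbf A]\,Q[\mathbf B]$.*

*(c) If $\mathbf A$ is ancestral in $\mathcal G[\mathbf B]$, then $Q[\mathbf A]=\sum_{\mathbf b\setminus\mathbf a}Q[\mathbf B]$.* ■

*Proof.* (a) Intersecting more events cannot increase the probability.

(b) The events for $\mathbf A$ and those for $\mathbf B$ depend on disjoint, hence independent, sets of exogenous variables.

(c) The topologically last $V_j\in\mathbf B\setminus\mathbf A$ has no child in $\mathbf B$, so among the events for $\mathbf B$ only $E_j$ involves $v_j$. As $v_j$ varies, the events $E_j$ partition the sample space, so $\sum_{v_j}Q[\mathbf B]=Q[\mathbf B\setminus\{V_j\}]$. Repeat until only $\mathbf A$ remains. □

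## B. Proofs

**Theorem 3.1.** *Let $\mathbf C\in\mathrm{cc}(\mathcal G[\mathbf H])$ have anchors $\{(l_d,r_d)\}_{d=1}^T$.*

*(i) If $Q_{l_T-1}>0$, then $Q[\mathbf C]=\prod_{d=1}^T Q_{r_d}/Q_{l_d-1}$.*

*(ii) If some $m$ satisfies $Q_{l_m-1}>0$ and $Q_{r_m}=0$, then $Q[\mathbf C]=0$.* ■

*Proof.* Let $\mathbf C_d$ be the union of the first $d$ segments, so that $\mathbf C_0=\emptyset$ and $\mathbf C_T=\mathbf C$. Let $\mathbf D_d=\mathbf H^{\preceq r_d}\setminus\mathbf C$. Then

$$\mathbf H^{\preceq r_d}=\mathbf C_d\cup\mathbf D_d,\qquad \mathbf H^{\preceq l_d-1}=\mathbf C_{d-1}\cup\mathbf D_d,$$

and no bidirected edge joins $\mathbf D_d$ to the c-component $\mathbf C$. If $Q_{l_m-1}>0$, all the denominators below are positive by Lem. 3.1(a), and Lem. 3.1(b) gives

$$\prod_{d=1}^m\frac{Q_{r_d}}{Q_{l_d-1}}=\prod_{d=1}^m\frac{Q[\mathbf C_d]\,Q[\mathbf D_d]}{Q[\mathbf C_{d-1}]\,Q[\mathbf D_d]}=Q[\mathbf C_m].\tag{2}$$

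Taking $m=T$ proves (i). In (ii), the left side of (2) is zero, so $0\le Q[\mathbf C]\le Q[\mathbf C_m]=0$. □

**Proposition 4.1.** *If $\mathbf A$ is ancestral in $\mathcal G$, then $Q[\mathbf A]=P(\mathbf a)$. For every $\mathbf v$ extending $\mathbf x$ and $\mathbf y$, Eq. (1) holds.* ■

*Proof.* Let $\mathbf W$ be disjoint from $\mathbf X$, with all its parents in $\mathbf W\cup\mathbf X$. Solving the equations in topological order shows that, under $do(\mathbf x)$, we have $\mathbf W=\mathbf w$ exactly when $E_i$ occurs for every $V_i\in\mathbf W$. Thus $P_{\mathbf x}(\mathbf w)=Q[\mathbf W]$. Taking $\mathbf X=\emptyset$ and $\mathbf W=\mathbf A$ gives the first claim. For (1), take $\mathbf W=\mathbf Y^+$, split $Q[\mathbf Y^+]$ into c-components by Lem. 3.1(b), and sum over $\mathbf y^+\setminus\mathbf y$. □

**Theorem 4.1.** *Suppose IDENTIFY+ returns a formula and a condition. At any $\mathbf v$ that extends $\mathbf x,\mathbf y$ and witnesses the condition, the formula is defined and equals $P_{\mathbf x}(\mathbf y)$.* ■

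*Proof.* Read $g\ge0$, $g>0$ and $g=0$ as saying that $g$ is defined and has the indicated sign. By the evaluation convention, each entry of the table implies the constraint it replaces. Hence the returned condition implies that the formula is defined at $\mathbf v$.

We next show that, at every assignment, an expression obtained from a c-factor by (S1)–(S3) equals that c-factor whenever it is defined. We argue by induction on the depth of substitution, considering the outermost one.

- For (S1), this is Prop. 4.1.
- For (S2), every summand is defined, hence correct by induction, and Lem. 3.1(c) applies.
- For (S3), either all the ratios are defined or one of them evaluates to zero. The numerator and denominator of any defined ratio are correct by induction, and the denominator is positive. Thm. 3.1(i) covers the first case and Thm. 3.1(ii) the second.

Finally, every product in the substituted form of (1) is defined. Either all its factors are defined and correct, or one evaluates to zero and the corresponding c-factor is zero. In both cases the product has its true value, so the sum is $P_{\mathbf x}(\mathbf y)$ by Prop. 4.1. □
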